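# Dense minimum-cost flow in $O(n^2\log n)$ word operations from sparse subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider minimum-cost flow on a directed graph with $n$ vertices, $m\le n^2$ arcs, and integer capacities, costs and demands bounded by a fixed power of $n$. We solve it exactly on a randomized word RAM in $O(m\log n+n^{1.9})$ operations, whatever the random bits. Except with inverse-polynomial probability, the output is an optimal integral flow with an integer dual, or a certificate of infeasibility. Otherwise it is FAIL. This reproves the $n^2\log n\,(\log\log n)^{O(1)}$ bound of [Ste26] and removes its $\log\log n$ factors. The only imported algorithm, which [Ste26] also uses, is the almost-linear-time flow algorithm of van den Brand et al. We call it on instances with $O(n^{1.17})$ arcs. Outside those calls, the proof needs no expanders, leverage scores, Laplacian solvers or packed arithmetic.

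## 1 Main result

**Theorem 1.1.** *Fix $C,c_0>0$. The input is a directed graph with $n\ge2$ vertices and $m\le n^2$ arcs, whose lower capacities, upper capacities, costs and demands are integers of absolute value at most $n^C$. In the model of Section 1.2, a randomized algorithm stops after*
$$O(m\log n+n^{1.9})$$
*operations on every random tape, with one of three outputs:*

- *an integral minimum-cost flow, and an integer potential certifying it;*
- *a proof of infeasibility: an arc with inconsistent bounds, a nonzero sum of demands, or a violated cut;*
- *FAIL.*

*Outputs of the first two kinds are always correct. FAIL has probability at most $n^{-c_0}$.*

**Corollary 1.2.** *For even $n$ and integer costs of absolute value at most $n^C$ on $K_{n/2,n/2}$, a minimum-cost perfect matching and an optimal integer dual can be found in $O(n^2\log n)$ operations, with the same guarantee on failure.*

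A graph with at most one arc per ordered pair has $m\le n^2$, so these statements contain Theorem 1.1 and Corollary 1.2 of [Ste26]. No lemma of that manuscript is used. The bounds $m^{1+o(1)}$ [CKL+22, vdBCP+23], $\widetilde O(m+n^{1.5})$ [vdBLL+21] and $(m+n)\log^{O(1)}n$ [Wic26] do not give the theorem, because each loses more than one logarithm on dense graphs.

### 1.1 Parameters and constants

Round each of the following up to a power of two, in this order:
$$K\approx n^{1/100},\qquad R\approx nK^4,\qquad T\approx n^{2/3}K^5,\qquad M\approx\max\{m,R\}.$$
Put
$$L=M/R,\qquad \theta=1/T,\qquad \eta=K^{-5},\qquad k=RK^{13}.$$
Then $T\le R$, $k=O(n^{1.17})$ and $Tk=O(n^{1.89})$.

Section 6 chooses a small constant $\alpha\le1/8$, also a power of two. We put $\beta=\alpha^{-2}$. In Sections 3–6, the constants in $O(\cdot)$ do not depend on $\alpha$, while those in $O_\alpha(\cdot)$ may. We assume that $n$ is large in terms of all constants. The constants are enormous, and we make no practical claim.

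### 1.2 Machine model and notation

The machine has $O(\log n)$-bit words, a polynomial address space, the usual arithmetic, Boolean and shift instructions, and uniform random words. A table of size $n$ gives the bit length of a word in constant time.

For $y\in\mathbb R^V$ and an ordered pair $h=(v,v')$, write $y(h)=y_v-y_{v'}$. The reduced cost of an arc $e$ is $s_e(y)=c_e+y(e)$. A demand is a required net inflow. A potential $y$ *certifies* a feasible flow $f$ with bounds $\underline f\le f\le\overline f$ if
$$f_e<\overline f_e\ \Rightarrow\ s_e(y)\ge0,\qquad f_e>\underline f_e\ \Rightarrow\ s_e(y)\le0. \tag{1.1}$$

We use Bernstein's inequality in the following form. If $X$ is a sum of independent variables in $[0,b]$ and $t>0$, then
$$\Pr\bigl[\,|X-\mathbb EX|>\eta\,\mathbb EX+2bt/\eta\,\bigr]\le2e^{-t}. \tag{1.2}$$

### 1.3 The algorithm in outline

We minimize the dual objective in $O(\log n)$ *phases*. Every arc has a *radius* that bounds its reduced cost. A phase has four parts.

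1. *Route.* Each arc is routed along a constant number of vertex pairs, called *monitors*. There are $O(R)$ monitors, each serving at most $L$ arcs. In the $\ell_1$ norm defined by the monitors, the optimum is typically at distance $O(R)$.
2. *Smooth.* We add a barrier whose slope on an arc has to be read again only after one of its monitors has moved by a constant.
3. *Step.* Each step minimizes a sampled model exactly over a box of constant radius. The box is shifted by a *guess* of the direction to the optimum. A step either descends or corrects the guess, and $O(T)$ steps suffice.
4. *Return.* One of the steps that did not descend supplies the next potential and the next radii.

The closest method is that of Wice [Wic26]. It too freezes the geometry during a phase and bounds the distance to the target in an $\ell_1$ norm on static coordinates. It also uses a steep wall, stored slopes, a comparison point pulled back towards the start, acceleration, and a randomly chosen output. We claim none of these as new. Wice's coordinates come from congestion approximators and lose polylogarithmic factors. Our monitors lose only a constant factor, though only for one fixed vector and in expectation.

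Restartable phases, and the separation of dense work from polynomially smaller sparse work, appear in [Ste26]. Other ideas are credited where they are used.

### 1.4 Why one logarithm suffices

During a phase, the monitors move by $O(R)$ in total. One unit of movement makes us read $O(L)$ arcs, so the work on the full graph is $O(RL)=O(M)$. The sparse work is $O(T)$ exact solves of size $O(k)$. Over all phases, the cost is
$$O(\log n)\cdot\bigl(M+Tk^{1+o(1)}\bigr)=O(m\log n+n^{1.9}).$$

## 2 The dual problem and sparse instances

This section states the dual problem solved in Sections 3–6 and the subroutine used at each step.

Take a loopless graph with $1\le m\le n^2$ arcs and integers $1\le u_e\le n^C$ and $|c_e|\le n^C$. Put
$$F(y)=\sum_e u_e|s_e(y)|,\qquad F^*=\min F.$$

**Theorem 2.1.** *For such an input, an algorithm using $O(m\log n+n^{1.9})$ operations on every tape either fails or returns an integer vector with $O(\log n)$-bit entries. For large $n$, it returns a minimizer of $F$ with probability at least $1-n^{-1/500}$.*

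Minimizing $F$ is dual to finding a minimum-cost circulation with bounds $\pm u_e$. Distances in an optimal residual graph therefore give an integer minimizer $y^*$ with entries in $[-(n-1)\|c\|_\infty,0]$. Fix this $y^*$ for the analysis, and put $s_e^*=s_e(y^*)$.

Let $\sigma_0$ be $n\max\{1,\|c\|_\infty\}$ rounded up to a power of two, and let $\nu_0$ be $\sigma_0\sum_eu_e$ rounded up likewise. Then $|s_e^*|\le\sigma_0$ and $F^*\le\nu_0$. The number of phases is
$$N=\log_2\nu_0+\lceil2\log_2n\rceil=O(\log n).$$

**Theorem 2.2** ([vdBCP+23, Theorem 1.1 and Lemma 4.1]). *Suppose a graph has $m'$ arcs, integer demands and capacities bounded by $U$, and integer costs bounded by $C'$. A deterministic algorithm finds an exact integral minimum-cost flow in time $(m')^{1+o(1)}\log U\log C'$.*

That algorithm uses words of polylogarithmic length. Simulating them costs a polylogarithmic factor, which the $o(1)$ absorbs.

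**Lemma 2.3.** *Consider minimizing*
$$\Gamma(d)=\sum_vb_vd_v+\sum_ia_i|c_i+d(i)|\qquad\text{subject to } d(j)\le c_j\text{ for all } j,$$
*where $i$ and $j$ range over $O(k)$ ordered pairs of vertices. Assume that $a_i\ge0$, that the data are integers of absolute value $n^{O(1)}$, and that $\Gamma$ is bounded below on the feasible set. In $k^{1+o(1)}$ operations we can find one of the following.*

1. *Numbers $\kappa_j\in\{0,1\}$ with $\sum_j\kappa_jd(j)=0$ for all $d$, and $\sum_j\kappa_jc_j<0$.*
2. *A feasible integer $d$ with $\|d\|_\infty\le n\|c\|_\infty$, and integers $0\le\kappa_j\le U=\sum_v|b_v|+\sum_ia_i$ that vanish on slack constraints, such that $d$ minimizes $\Gamma(d)+\sum_j\kappa_jd(j)$ over $\mathbb R^V$.*

*Proof.* Represent constraint $j$ by the reverse of the pair $j$, with cost $c_j$. Find a minimum-cost circulation on these arcs with unit capacities. If its cost is negative, it gives the first outcome.

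Otherwise the constraints are feasible. The dual program is a flow problem with demands $-b$, the constraint arcs without capacities, and an arc $i$ of cost $c_i$ and bounds $\pm a_i$ for each term. Some optimum has no cycle of constraint arcs in its support, and so puts at most $U$ on each of them. Impose the capacity $U$ and apply Theorem 2.2. Let $\kappa$ be the flow on the constraint arcs.

Take the residual graph of this flow in the problem without the capacity $U$. Join a new source to every vertex at cost zero, and let $d$ be the distances from it. Complementary slackness for this $d$ is the second outcome.

To compute $d$, send one unit from the source to every vertex at minimum cost, with capacity $n$ on each arc. An optimal flow uses only arcs of shortest paths, so a search of its support gives the distances. ∎

## 3 Routing arcs through monitors

We first route all arcs over few vertex pairs, losing a constant factor in expectation. We then define the state of the algorithm and the preparation that opens each phase.

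### 3.1 Short routes by random contraction

A *link* is a pair of vertices, not necessarily an arc. A *route* for an arc is a walk from its tail to its head along links, each traversed in either direction. The *load* of a link is the total weight of the arcs whose routes use it. The next construction adapts the clustering of Baswana and Sen [BS07].

**Lemma 3.1.** *Given $m'$ arcs with integer weights $1\le w_e\le n^{O(1)}$, a procedure runs in $O(m'+nK)$ operations and fails with probability $O(1/n)$. Otherwise it builds $O(nK\log^2n)$ links and gives each arc a route of at most 400 links. For every fixed $\Delta\in\mathbb R^V$,*
$$\mathbb E\sum_h\operatorname{load}(h)\,|\Delta(h)|=O\Bigl(\sum_ew_e|\Delta(e)|\Bigr),$$
*where the sum on the left is read as zero on failure.*

*Proof.* **Construction.** Each unfinished arc has two current endpoints, initially its own. It is finished as soon as they coincide. Run 200 rounds of the following.

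Let $w(v,v')$ be the total weight of the unfinished arcs whose current endpoints are $v$ and $v'$, in either order. The *group* $(v,j)$ consists of the vertices $v'$ with $2^j\le w(v,v')<2^{j+1}$. Mark each vertex independently with probability $1/K$. Every group $(v,j)$ that contains marked vertices picks one uniformly, and a link is created from $v$ to that pick.

Now consider the arcs between $v$ and $v'$. They correspond to one group of $v$ and one group of $v'$. If both groups made picks, these arcs add the two links to their routes, and their endpoints move to the picks. Otherwise create a direct link between $v$ and $v'$, and finish these arcs with it. Radix sorting implements a round in the stated time.

**Size.** A vertex that is an endpoint after round 200 was marked in every round. One exists with probability at most $nK^{-200}\le1/n$. Each round has $O(n\log n)$ groups, and a group with at least $4K\ln n$ members contains no marked vertex with probability at most $n^{-4}$. Fail if either event occurs. Otherwise each group accounts for $O(K\log n)$ links.

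**Cost.** At the start of round $i$, let $X_i=\sum_{\{v,v'\}}w(v,v')|\Delta_v-\Delta_{v'}|$. The direct links of this round contribute at most $X_i$.

A group $(v,j)$ of size $t$ creates a link of load at most $2^{j+1}t$. By symmetry, each member is picked with probability at most $1/t$. The expected contribution of the link is therefore at most $2\sum_{v'}w(v,v')|\Delta_v-\Delta_{v'}|$, summed over the group. Over all groups this is $4X_i$.

By the triangle inequality, $X_{i+1}$ is at most $X_i$ plus the contribution of the picked links. Hence $\mathbb EX_{i+1}\le5\,\mathbb EX_i$, and the 200 rounds contribute $O(X_1)$. ∎

### 3.2 States and their errors

A *state* consists of:

- a *scale* $\nu$, which is a power of two, with $\mu=\nu/M$;
- a potential $y$ and positive radii $\sigma_e\ge|s_e(y)|$;
- weights $w_e\in\{1,K,K^2,\dots\}$ with $\sum_ew_e\le2M$;
- a set $H$ of monitors, each an ordered pair of vertices with a *length* $\rho_h$ that is a power of two;
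- for each arc, a route of at most 400 monitors.

Different monitors may have the same endpoints. We maintain the invariant
$$|H|=O(R),\qquad\text{each monitor is on at most } L\text{ routes},\qquad\rho_h=O_\alpha(\sigma_e)\text{ for } h\text{ on the route of } e. \tag{3.1}$$
For $d\in\mathbb R^V$, define $[d]\in\mathbb R^H$ and a seminorm by
$$[d]_h=d(h)/\rho_h,\qquad\|d\|=\sum_h|[d]_h|.$$

A state has three errors, none of which the algorithm knows:
$$G=\frac{\sum_eu_e\sigma_e-F^*}{\nu},\qquad A=\frac1M\sum_e\frac{w_e|s_e^*|}{\sigma_e},\qquad P=\frac{\|y^*-y\|}{R}.$$
Here $G$ bounds the objective gap, since $0\le F(y)-F^*\le G\nu$. The error $A$ measures how far the radii underestimate the optimal reduced costs, and $P$ measures the distance to the optimum. Put
$$Z=G+\alpha(A+P).$$

Call a state *admissible* if $Z\le K$ and $2^{-N}\nu_0\le\nu\le2^N\nu_0$. Its radii are then at most $n^{O(1)}$. The radii we construct are at least $n^{-O(1)}$ (Section 6), so they fall into $O(\log n)$ dyadic classes.

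**The initial state.** Take $\nu=\nu_0$, $y=0$, $\sigma_e=\sigma_0$ and $w_e=1$. Fix a root, and join each vertex $v$ to it by $\lceil\deg(v)/L\rceil$ monitors of length $\sigma_0$. Route every arc through the root, with at most $L$ routes per monitor. Then $|H|\le3R$, $G\le1$, $A\le1$ and $P\le3$, so $Z\le2$.

### 3.3 Preparing a phase

A link of small load is too costly to use as a monitor. An arc that needs such a link keeps its old route and has its weight raised, in the manner of Clarkson's reweighting [Cla95].

Apply Lemma 3.1 to each class $\{e:2^{i-1}<\sigma_e\le2^i\}$, with weights $w$. A link is *heavy* if its load is at least $L$. An arc is *covered* if all its links are heavy.

- Replace each heavy link of class $i$ by $\lceil\operatorname{load}/L\rceil$ monitors of length $2^i/\alpha^2$. Divide its covered arcs among them, at most $L$ to each.
- A covered arc takes its new route. Set $w_e^+=1$ and $D_e=1/\alpha$.
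- An uncovered arc keeps its old route. Set $w_e^+=Kw_e$ and $D_e=K/\alpha$.
- Multiply the lengths of the old monitors still in use by $\alpha^{-2}$, and delete the other old monitors.

Let $P^+$ be the value of $P$ for the resulting monitors, or zero if the preparation fails. We will see in Section 5.1 that a phase never shrinks a radius below $\alpha/16$ times its previous value.

**Lemma 3.2.** *From an admissible state reached by the algorithm, preparation takes $O(M)$ operations and fails with probability $O(\log n/n)$. When it succeeds, (3.1) holds, and*
$$\sum_ew_e^+\le2M,\qquad\sum_ew_e^+D_e\le2M/\alpha.$$
*Moreover $\mathbb EP^+=O(\alpha)(Z+1)$.*

*Proof.* **Weights.** Each uncovered arc uses a link of load below $L$, and there are $O(nK\log^3n)$ links in all. The uncovered arcs therefore have total weight $O(LnK\log^3n)\le M/K^2$. Both sums follow.

**The invariant.** An arc with $w_e\ge L$ is always covered, and an arc's weight grows by the factor $K$ whenever it keeps its route. So every monitor in use is $O(1)$ phases old.

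The loads sum to at most $800M$, so each phase creates at most $1600R$ monitors. A new monitor has $\rho_h\le2\sigma_e/\alpha^2$, and each later phase multiplies $\rho_h/\sigma_e$ by at most $16/\alpha^3$. This gives (3.1).

**Distance.** The vector $\Delta=y^*-y$ is fixed before the links are drawn, and $|\Delta(e)|\le|s_e^*|+\sigma_e$. Old monitors contribute at most $\alpha^2P$ to $P^+$. A heavy link has at most $2\operatorname{load}/L$ copies. By Lemma 3.1, the new monitors contribute in expectation
$$\frac{O(\alpha^2)}{RL}\sum_e\frac{w_e|\Delta(e)|}{\sigma_e}=O(\alpha^2)(A+2).\qquad∎$$

## 4 A barrier and its sparse model

We now smooth $F$ at the scale of the radii. Approximate reduced costs then give a convex model of the smoothed function, and sampling makes that model sparse.

Fix an admissible state and a successful preparation, and write $y^0$ for the potential of the state. The symbols $\sigma,w,G,A,Z$ keep their values from before the preparation. The seminorm $\|\cdot\|$ uses the prepared monitors. We drop arc subscripts where no confusion results.

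### 4.1 The barrier

For each arc, put $\sigma^+=\max\{\sigma,w^+\mu/u\}$, and let $\ell$ be $\sigma^+$ rounded up to a power of two. Set
$$\tau=\alpha\ell/16,\qquad x_0=w^+\mu/\ell\le u.$$
By Lemma 3.2,
$$\sum_eu\sigma^+\le F^*+(G+2)\nu,\qquad\sum_ex_0D\ell\le2\nu/\alpha. \tag{4.1}$$
Admissibility gives $u/x_0\le2u\sigma^+/\mu\le2M(2^N+K+2)$. Hence there is a constant power of two $J$ with $x_0K^J\ge u$ on every arc.

For $t\ge0$, define the nonincreasing step function
$$x(t)=\begin{cases}\min\bigl\{u,\ x_0K^{\lceil J\max\{0,\,3-t/\tau\}\rceil}\bigr\}&\text{if } t\le D\ell,\\ 0&\text{if } t>D\ell.\end{cases}$$
It equals $u$ on $[0,2\tau]$ and $x_0$ on $[3\tau,D\ell]$. Within $[0,D\ell]$, it changes by a factor of at most $K$ over any interval of length $\tau/J$.

Put
$$\phi(s)=u|s|+\int_{|s|}^\infty x(t)\,dt,\qquad\phi'(s)=\operatorname{sgn}(s)\bigl(u-x(|s|)\bigr),\qquad\Phi(y)=\sum_e\phi_e(s_e(y)).$$
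The function $\phi$ is even and convex, with nondecreasing subgradient $\phi'$. It satisfies $\phi(s)\ge u\max\{|s|,\tau\}$. Since $\sigma^+\ge3\tau$, it also satisfies $\phi(s)\le u\sigma^++x_0D\ell$ for $|s|\le\sigma^+$. Thus (4.1) gives, for every $y$,
$$\Phi(y)\ge\sum_eu\max\{|s_e(y)|,\tau\}\ge F^*,\qquad\Phi(y^0)\le F^*+(G+4/\alpha)\nu. \tag{4.2}$$

The analysis compares against
$$\hat y=(1-\alpha)y^*+\alpha y^0,\qquad\hat\sigma=(1-\alpha)|s^*|+\alpha\sigma^+.$$
Note that $\hat\sigma_e\ge|s_e(\hat y)|$ and $\hat\sigma_e\ge8\tau_e$. The second bound keeps $\hat y$ away from the steep part of $x$.

### 4.2 Windows

A *window* for an arc is a closed interval of length $\tau/J$. Given a window for each arc, let $f^-\le f^+$ be the values of $\phi'$ at its ends. Put $\bar f=(f^++f^-)/2$ and $a=(f^+-f^-)/2$, and define
$$\Lambda(d)=\sum_ea_e|d(e)|,\qquad\Psi_0(d)=\sum_e\bar f_ed(e)+\Lambda(d)=\sum_e\max\{f_e^-d(e),\,f_e^+d(e)\}.$$

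A potential $y'$ *fits* if every $s_e(y')$ lies in its window. For such a $y'$, set $\sigma'_e=\max\{|s_e(y')|,\tau_e\}$, and call $e$ *near* if $\sigma'_e\le D_e\ell_e/2$. Put
$$G'=\frac{\sum_eu\sigma'-F^*}{\nu}\ge0,\qquad W'=\frac1\nu\sum_{e\text{ near}}x_0\hat\sigma\ge0.$$
These two quantities will control the errors of the next state. The lemma shows that, when they are large, the model sees a steep descent from $y'$ towards $\hat y$.

**Lemma 4.1.** *Suppose $y'$ fits. Then $\Phi(y')-\Phi(y)\le\Psi_0(y'-y)$ for every $y$, and*
$$\Psi_0(\hat y-y')+4\eta\Lambda(\hat y-y')+16\eta\sum_ea\ell\ \le\ \nu\bigl(\alpha G-G'-W'+O(1/\alpha)\bigr). \tag{4.3}$$

*Proof.* The first claim is the subgradient inequality at $y'$, since $\phi'(s_e(y'))\in[f_e^-,f_e^+]$.

For the second, fix an arc and write $s'=s_e(y')$ and $\hat s=s_e(\hat y)$. Let $t$ be the end of the window that attains the maximum in $\Psi_0(\hat y-y')$. Put $x=x(|t|)$ and $x^\circ=\max\{x-x_0,0\}$.

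**The main term.** We have
$$\phi'(t)(\hat s-s')\le(u-x)(\hat\sigma-\sigma').$$
Indeed, if $|s'|\le\tau$, then $|t|\le2\tau$ and both sides vanish. Otherwise $t$ and $s'$ have the same sign, so $\phi'(t)s'=(u-x)\sigma'$, while $\phi'(t)\hat s\le(u-x)\hat\sigma$.

Next,
$$x(\hat\sigma-\sigma')\ge x_0\hat\sigma\,\mathbf 1_{\text{near}}+\tfrac12x^\circ\hat\sigma-2x_0D\ell.$$
If $x=0$, the arc is not near and the right side is negative. If $x>0$, then $x=x_0+x^\circ$ and $\sigma'\le2D\ell$. Moreover $x^\circ>0$ forces $|t|<3\tau$, and so $\sigma'\le4\tau\le\hat\sigma/2$.

By (4.1), $\sum_eu\hat\sigma\le F^*+\alpha(G+2)\nu$. Summing over the arcs gives
$$\Psi_0(\hat y-y')\le\nu\bigl(\alpha G-G'-W'+O(1/\alpha)\bigr)-\tfrac12\sum_ex^\circ\hat\sigma.$$

**The error terms.** Suppose $a\ne0$. Then the window lies on one side of zero and meets $[-D\ell,D\ell]$. Hence $a\le K(x_0+x^\circ)$ and $\sigma'\le2D\ell$. Since $\hat\sigma\ge\alpha\ell/2$, it follows that $|\hat s-s'|+4\ell=O_\alpha(K)\hat\sigma$.

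The last two terms on the left of (4.3) therefore total at most $O_\alpha(K^{-3})\sum_e(x_0+x^\circ)\hat\sigma$. Finally,
$$\sum_ex_0\hat\sigma\le K\mu\sum_ew\Bigl(\frac{|s^*|}{\sigma}+1\Bigr)\le K(A+2)\nu=O_\alpha(K^2)\nu.$$
For large $n$, the two terms are thus at most $\nu+\frac12\sum_ex^\circ\hat\sigma$. ∎

### 4.3 Sampling the model

The linear part of $\Psi_0$ is a vector on the vertices, so only $\Lambda$ needs sparsifying. We use cut sampling in the style of Benczúr and Karger [BK15]. Its use on directed flows, once the weights make them roughly balanced, also appears in [Li26].

Let $\omega_e$ be $a_e\ell_e$ rounded up to a power of two, with $\omega_e=0$ if $a_e=0$. Put $Q=\sum_e\omega_e\le2\sum_ea_e\ell_e$. Draw $e_1,\dots,e_k$ independently with probabilities $\omega_e/Q$, and set
$$\widetilde\Lambda(d)=\frac Qk\sum_{i=1}^k\frac{a_{e_i}}{\omega_{e_i}}|d(e_i)|,\qquad\Psi(d)=\sum_e\bar f_ed(e)+(1+2\eta)\Bigl(\widetilde\Lambda(d)+\frac{\eta Q}{K^2R}\|d\|\Bigr).$$
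If $Q=0$, take $\widetilde\Lambda=0$. The function $\Psi$ is positively homogeneous and subadditive.

**Lemma 4.2.** *With probability at least $1-n^{-3}$, every $d\in\mathbb R^V$ satisfies*
$$\Psi_0(d)\le\Psi(d)\le\Psi_0(d)+4\eta\Lambda(d)+\frac{4\eta Q}{K^2R}\|d\|. \tag{4.4}$$

*Proof.* It suffices to show that
$$|\widetilde\Lambda(d)-\Lambda(d)|\le\eta\Lambda(d)+\frac{\eta Q}{K^2R}\|d\|.$$
Each of $\widetilde\Lambda(d)$, $\Lambda(d)$ and $\|d\|$ is the integral of its values on the indicators of the level sets of $d$. We may therefore assume that $d=\mathbf 1_S$.

For a value $\ell$ and a nonempty $Y\subseteq H$, consider the arcs with $\ell_e=\ell$ whose routes meet $Y$ an odd number of times. One draw adds at most $Q/(k\ell)$ to the estimate of their total $a$-weight. Apply (1.2) with $t=6|Y|\ln n$, and take a union bound over all $\ell$ and $Y$. With probability at least $1-n^{-3}$, every such estimate errs by at most $\eta$ times its mean, plus
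$$\frac{12Q|Y|\ln n}{\eta k\ell}.$$

Given $S$, let $Y_\ell$ consist of the monitors that cross $S$ and lie on the route of some arc with $\ell_e=\ell$. Such an arc crosses $S$ exactly when its route meets $Y_\ell$ an odd number of times. By (3.1) and a geometric series, $\sum_\ell|Y_\ell|/\ell=O_\alpha(\|\mathbf 1_S\|)$.

The additive errors thus sum to $O_\alpha\bigl(Q\log n/(\eta k)\bigr)\|\mathbf 1_S\|$. This is small enough because $k=K\cdot K^2R/\eta^2$. ∎

## 5 One phase

A phase takes $O_\alpha(T)$ steps, although the optimum may be $R\gg T$ box radii away. The exponent $2/3$ in $T$ is that of ball-oracle acceleration [CJJ+20]. Here it comes from the perceptron argument [Nov62]. As in [CKL+22], the random structure only has to be good for one hidden comparison vector.

### 5.1 The steps in order

Put $\gamma=\nu/R$. Choose a power of two $\epsilon\le1$ such that $800\epsilon\rho_h\le\tau_e/(2J)$ whenever $h$ is on the route of $e$. By (3.1), a constant depending on $\alpha$ will do.

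After the preparation, start with $y=y^0$ and the guess $g=0\in\mathbb R^H$. At all times, $z$ denotes $\theta(y-y^0)$ rounded to the grid of Section 6, which ensures that
$$\|z-\theta(y-y^0)\|\le\epsilon/8.$$

We also store a vector $\tilde q\in\mathbb R^H$, initially $[y^0]$. The window of arc $e$ is centered at $c_e+\sum_h\pm\rho_h\tilde q_h$, where the sum follows the route of $e$ and the signs record the directions of traversal. Repeat the following.

1. *Refresh.* Put $q=[y-z]+g$. For each monitor with $|q_h-\tilde q_h|>\epsilon$, set $\tilde q_h=q_h$ and recompute the windows of its arcs.
2. *Solve.* Draw a fresh $\Psi$, and apply Lemma 2.3 to
$$\text{minimize }\ \Psi(d)+\gamma\|d+z\|\quad\text{subject to}\quad\bigl\|[d+z]-g\bigr\|_\infty\le\epsilon. \tag{5.1}$$
If this is feasible, its solution $d$ gives the *candidate* $y'=y+d$. In either case, put $\pi_h=\rho_h(\kappa_h^+-\kappa_h^-)$, where $\kappa_h^\pm$ belong to the upper and lower constraints of $h$.
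3. *Descend.* If the minimum is at most $-\theta\nu$, this is a *descent step*. If the sum of $-\Psi(d)$ over all descent steps, this one included, exceeds $4\beta\nu$, then *abort*. Otherwise replace $y$ by $y'$.
4. *Correct the guess.* Every other step, feasible or not, is a *guess step*. If $\pi=0$, return its candidate. Otherwise take the power of two $\lambda$ with $\frac12<\lambda\|\pi\|_1\le1$, and replace $g$ by $g+\epsilon\lambda\pi$.
5. *Stop.* After $T$ guess steps, choose a feasible one with probability proportional to its $\lambda$, and return its candidate. Fail if there is none.

If the phase aborts, restore the state from before the preparation and double $\nu$. If it returns $y'$, the new state has scale $\nu/2$, potential $y'$, weights $w^+$, the prepared monitors and routes, and radii
$$\sigma'_e=\max\{|s_e(y')|,\tau_e\}\ge\alpha\sigma_e/16.$$

**Candidates fit.** A candidate has $[y']-q=[d+z]-g$, so $\|[y']-\tilde q\|_\infty\le2\epsilon$. By the choice of $\epsilon$, it fits the windows.

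**What the multipliers say.** The constraints of (5.1) bound every $d(h)$, hence every $d(e)$. The objective is therefore bounded on the feasible set, as Lemma 2.3 requires. For $p\in\mathbb R^V$, put
$$r(p)=\langle\pi,[p]-g\rangle-\epsilon\|\pi\|_1.$$

In an infeasible step, the first outcome of Lemma 2.3 says that $\langle\pi,[p]\rangle=0$ for all $p$ and that $\langle\pi,g\rangle+\epsilon\|\pi\|_1<0$. Thus $\pi\ne0$, and $r(p)>0$ for all $p$.

In a feasible step, complementary slackness gives $r(d+z)=0$. The second outcome then says that, for every $d_1\in\mathbb R^V$,
$$\Psi(d)+\gamma\|d+z\|\le\Psi(d_1)+\gamma\|d_1+z\|+r(d_1+z). \tag{5.2}$$

### 5.2 Movement and work

**Lemma 5.1.** *A phase from an admissible state uses $O_\alpha(M+Tk^{1+o(1)})$ operations. Every candidate satisfies $\|y'-y^0\|=O(\beta R)$.*

*Proof.* **Movement.** Write $p=d+z$. A descent step has $-\Psi(d)\ge\theta\nu+\gamma\|p\|$. So at most $4\beta T$ descent steps are carried out, and their values of $\|p\|$ sum to at most $4\beta R$.

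The identity $y'-y^0=(y-y^0-z)+p$ gives
$$\|y'-y^0\|\le\|y-y^0\|+\|p\|+1.$$
Hence $\|y-y^0\|\le8\beta R$ and $\|z\|\le9\beta R/T$ throughout the phase.

A guess step moves $g$ by at most 1 in $\ell_1$, so $\|g\|_1\le T$. Every candidate therefore has $\|p\|\le T+|H|=O(R)$. This proves the second claim.

**Refreshes.** A descent step changes $y-z$ by $p$ minus the new value of $z$. The total $\ell_1$ variation of $q$ during the phase is thus at most
$$4\beta R+4\beta T\cdot9\beta R/T+T=O_\alpha(R).$$
Between two refreshes of a monitor, its coordinate of $q$ varies by more than $\epsilon$. So there are $O_\alpha(R)$ refreshes, each touching at most $L$ arcs.

**Cost of an arc.** Its window, $\bar f_e$ and $\omega_e$ are recomputed in constant time. We keep the vertex coefficients of $\sum_e\bar f_ed(e)$, and one array of arcs for each of the $O(\log n)$ values of $\omega_e$. Both are updated in constant time, with deletions from an array done by swapping. A sample is drawn by choosing an array and then a uniform position in it.

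All remaining work in a step is $k^{1+o(1)}$. Saving, restoring or replacing the state costs $O(M)$. ∎

### 5.3 Expected contraction of the errors

Put $\overline G=\max\{G,\beta\}$ and $\overline Z=\max\{Z,\beta\}$.

**Lemma 5.2.** *For a phase from an admissible state, there is an event $\mathcal E$ of probability $1-O_\alpha(1/K)$ on which the phase does not fail and the following hold.*

1. *If the phase aborts, then $G\ge2\beta$.*
2. *If the phase returns, then $G_{\rm new}\le4\overline G$.*

*Moreover $\mathbb E\bigl[Z_{\rm new}\,\mathbf 1_{\mathcal E}\,\mathbf 1_{\rm returns}\bigr]=O(\alpha)\overline Z$.*

*Proof.* Let $\mathcal E_0$ be the event that the preparation succeeds, that $P^+\le K^2$, and that (4.4) holds at every step. By Lemmas 3.2 and 4.2 and Markov's inequality, it has probability $1-O_\alpha(1/K)$. Assume that it occurs.

**Aborts.** By Lemma 4.1 and (4.4), a descent step lowers $\Phi$ by at least $-\Psi(d)$. If the phase aborts, (4.2) gives $4\beta<G+4/\alpha$, so $G\ge2\beta$.

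**One guess step.** Put
$$\hat d=\theta(\hat y-y),\qquad\hat p=\hat d+z,\qquad g^*=\theta[\hat y-y^0].$$
The vector $g^*$ is the same at every step, and
$$\|g^*\|_1\le\theta RP^+,\qquad\bigl\|[\hat p]-g^*\bigr\|_1\le\epsilon/8.$$

In a feasible guess step, the quantity
$$\Xi=1+\frac{\Psi(d)+\gamma\|d+z\|}{\theta\nu}$$
is positive. Since $\hat d=\theta(\hat y-y')+\theta d$, subadditivity and (5.2) with $d_1=\hat d$ give
$$(1-\theta)\Psi(d)+\gamma\|d+z\|\le\theta\,\Psi(\hat y-y')+\gamma\|\hat p\|+r(\hat p).$$

The left side is at least $\theta\nu(\Xi/2-1)$. On the right, $\gamma\|\hat p\|\le\theta\nu(P^++1)$. Lemma 5.1 gives $\|\hat y-y'\|\le RP^++O(\beta R)\le2K^2R$, so (4.4) bounds $\Psi(\hat y-y')$ by the left side of (4.3). Dividing by $\theta\nu$ and applying (4.3), we get
$$G'+W'+\Xi/2\le\alpha G+P^++O(1/\alpha)+\frac{r(\hat p)}{\theta\nu}. \tag{5.3}$$

**The last term is not positive on average.** If the phase returns because $\pi=0$, then $r(\hat p)=0$. Otherwise consider any guess step, and write $v=\lambda\pi$ and $g_+=g+\epsilon v$. We have $\|v\|_2^2\le\|v\|_1$ and $\|v\|_1>1/2$. Therefore
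$$\lambda r(\hat p)\le\langle v,g^*-g\rangle-\tfrac78\epsilon\|v\|_1\le\frac{\|g-g^*\|_2^2-\|g_+-g^*\|_2^2}{2\epsilon}-\frac\epsilon8.$$
Summing over the $T$ guess steps gives
$$\sum\lambda r(\hat p)\le\frac{\|g^*\|_2^2}{2\epsilon}-\frac{T\epsilon}8<0,$$
because $\|g^*\|_2^2\le R^2K^4/T^2=O(T/K^3)$.

Infeasible steps have $r(\hat p)>0$. Hence some guess step is feasible, and $r(\hat p)$ has negative mean under the choice in Step 5.

Average (5.3) over that choice, and then over the rest of the phase. Lemma 3.2 and $1/\alpha=\alpha\beta$ give, for the returned candidate,
$$\mathbb E\bigl[(G'+W'+\Xi/2)\,\mathbf 1_{\mathcal E_0}\,\mathbf 1_{\rm returns}\bigr]\le\alpha G+\mathbb EP^++O(1/\alpha)=O(\alpha)\overline Z. \tag{5.4}$$

**The new gap.** Obtain $\mathcal E$ from $\mathcal E_0$ by removing the outcomes that return a candidate with $\Xi>T$. By (5.4), these have probability $O(K/T)=O(1/K)$.

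On $\mathcal E$, the returned candidate has $\Phi(y')\le\Phi(y)+\Psi(d)\le\Phi(y^0)+\nu$. By (4.2), $G'\le G+4/\alpha+1$. Since the scale is halved, $G_{\rm new}=2G'\le4\overline G$.

**The other errors.** A near arc has $\sigma'\ge\alpha\ell/16$ and $|s^*|\le2\hat\sigma$. Thus
$$\frac{w^+|s^*|}{\sigma'}\le\frac{32x_0\hat\sigma}{\alpha\mu}.$$
Any other arc has $\sigma'>D\sigma/2$ and $w^+/D\le\alpha w$. Thus
$$\frac{w^+|s^*|}{\sigma'}\le\frac{2\alpha w|s^*|}{\sigma}.$$
Summing gives $A_{\rm new}\le32W'/\alpha+2\alpha A$. Lemma 5.1 gives $P_{\rm new}\le P^++O(\beta)$. Altogether,
$$Z_{\rm new}\le2G'+32W'+2\alpha^2A+\alpha P^++O(\alpha\beta).$$
By (5.4) and Lemma 3.2, this has the claimed expectation. ∎

## 6 Chaining phases with finite words

We run $N$ phases from the initial state, with no test other than the abort rule. One potential function accounts for both the aborts and the unlucky phases.

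*Proof of Theorem 2.1.* **Bad luck is limited.** Call a phase *regular* if it and all earlier phases start from admissible states, and every earlier phase met its event $\mathcal E$. If phase $i$ is regular, meets $\mathcal E$ and returns, put $\xi_i=Z_{\rm new}/\overline Z$. Otherwise put $\xi_i=0$.

By Lemma 5.2, $\xi_i$ has conditional mean $O(\alpha)$ given the past. Since $N=O(\log n)$, we can choose the constant $\alpha$ so that
$$\mathbb E\prod_{i=1}^N(1+16\xi_i)\le e^{O(\alpha N)}\le K^{1/4}.$$
Except with probability $K^{-1/4}+O_\alpha(N/K)$, the product is then at most $K^{1/2}$ and every regular phase meets $\mathcal E$. Assume both.

An abort does not increase $Z$, so regular phase $i$ multiplies $\overline Z$ by at most $1+\xi_i$. By induction, $\overline Z\le\beta K^{1/2}\le K$ throughout, and every phase is regular.

**Progress.** Consider
$$\Pi=\nu\,\overline G^{\,2}\,\overline Z.$$
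There are three cases for phase $i$.

- It aborts. Then $\nu$ doubles, $\overline G$ halves because $G\ge2\beta$, and $\overline Z$ does not increase.
- It returns with $Z_{\rm new}\le\beta$. Then $\nu$ halves, and neither $\overline G$ nor $\overline Z$ increases.
- It returns with $Z_{\rm new}>\beta$. Then $\nu$ halves, $\overline G$ grows by a factor of at most 4, and $\overline Z$ is multiplied by $\xi_i$.

In each case, $\Pi$ is multiplied by at most $(1+16\xi_i)/2$. The final potential therefore satisfies
$$F(y)-F^*\le\nu G\le\Pi\le2^{-N}K^{1/2}\nu_0\beta^3\le1/n.$$

**Finite words.** In such a run, the scales lie between $2^{-N}\nu_0$ and $2^N\nu_0$, and
$$\mu/u_e\le\ell_e\le2\bigl(F^*+(K+2)\nu\bigr).$$
Each radius is $\sigma_0$ or at least an earlier $\tau_e$. Each monitor length is within a factor $O_\alpha(1)$ of an earlier radius. So the powers of two $\ell_e$, $\tau_e$, $x_0$ and $\rho_h$ all lie between $n^{-O(1)}$ and $n^{O(1)}$.

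The slopes in (5.1) come from these numbers, the $u_e$ and the parameters by sums, products and divisions by powers of two. They are therefore multiples of a fixed $2^{-O(\log n)}$, and at most $n^{O(1)}$ in size. Lemma 2.3 gives the same for $\pi$, and hence for $\lambda$ and $g$. None of these bounds depends on the grid used for the potentials.

We may therefore choose that grid last, as $\zeta\mathbb Z$ with $\zeta=2^{-O(\log n)}$. Take it fine enough to contain every $\tau_e$, $\epsilon\rho_h$ and $\rho_hg_h$, and to make the rounding error of $z$ at most $\epsilon/8$ in $\|\cdot\|$.

After scaling, (5.1) has integer data. They are polynomially bounded, since $|z(h)|\le\rho_h\|z\|$. Its solution lies on the grid and is polynomially bounded too. Thus every number has $O(\log n)$ bits, and only $z$ is ever rounded.

**Random choices and the time bound.** Uniform integers are drawn by rejection, with $O(\log n)$ trials allowed per draw. This limit is ever reached with probability at most $1/n$. By Lemma 5.1, the run takes $O_\alpha(m\log n+n^{1.9})$ operations. We make the algorithm fail if it exceeds this count or the range of its numbers, so the bound holds on every tape.

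**Rounding.** Draw $t$ uniformly from $[0,1)\cap\zeta\mathbb Z$, and return $Y_v=\lfloor y_v+t\rfloor$. Each $Y(e)$ is the floor or the ceiling of $y(e)$, and has mean $y(e)$. The function $|c_e+\cdot|$ is affine between consecutive integers, so $\mathbb EF(Y)=F(y)$.

Since $F(Y)-F^*$ is a nonnegative integer, it vanishes with probability at least $1-1/n$. All failure probabilities together are below $n^{-1/500}$ for large $n$. ∎

## 7 Proof of the main result

It remains to pass from the dual problem to a flow. The hub construction and the reduction from matching are standard, and we follow their use in [Ste26]. The random perturbation of costs is in the spirit of [DS08].

*Proof of Theorem 1.1.* For bounded $n$, any exact algorithm takes constant time, so assume that $n$ is large.

**A feasible midpoint.** If some $\underline f_e>\overline f_e$, or if the demands do not sum to zero, report this. Fix every loop at its cheaper bound, and every arc with equal bounds at that value. These arcs satisfy (1.1) for every potential. Remove them and adjust the demands.

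Let $\iota_v$ be the demand of $v$ minus its net inflow when every arc carries the midpoint of its bounds. These numbers are half-integers and sum to zero. Add a hub $o$ of demand zero. Add the arc $(o,v)$ if $\iota_v>0$, and the arc $(v,o)$ if $\iota_v<0$. Give it bounds $0$ and $2|\iota_v|$, and cost $n\|c\|_\infty+1$.

The midpoint $f^{\rm mid}$ of the augmented instance is feasible. If that instance has no arcs, we are done. Otherwise put $u_e=\overline f_e-\underline f_e$. Every feasible $f$ and every $y$ satisfy
$$\sum_ec_e(f_e-f_e^{\rm mid})=\sum_es_e(y)(f_e-f_e^{\rm mid})\ge-\tfrac12F(y),$$
with equality exactly when (1.1) holds. By linear programming duality, any minimizer of $F$ certifies precisely the optimal flows.

The augmented data are polynomially bounded, so Theorem 2.1 applies with a larger $C$. Use it to obtain an integer potential $y$.

**Recovering a flow.** Let $B$ be twice the number of augmented arcs, rounded up to a power of two. Put
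$$\tilde c_e=(n+1)Bc_e+\varsigma_e,$$
where the $\varsigma_e$ are independent and uniform in $\{0,\dots,B-1\}$. A simple residual cycle of negative $c$-cost also has negative $\tilde c$-cost. Hence a flow that is optimal for $\tilde c$ is optimal for $c$. Apply Theorem 2.1 to $\tilde c$, obtaining $\tilde y$.

Call an arc *tight* for a potential if its reduced $\tilde c$-cost is zero. For a fixed potential, arcs are tight independently, each with probability at most $1/B$. So $t$ or more are tight with probability at most $2^{-t}$.

There are only $2^{O(n\log n)}$ integer vectors with $O(\log n)$-bit entries. Except with probability $1/n$, each of them has at most $n\log^2n$ tight arcs. In particular this holds for $\tilde y$.

Put every arc that is not tight for $\tilde y$ at the bound dictated by (1.1). Use Theorem 2.2 on the tight arcs to complete this to an integral feasible flow $f$, in $n^{1+o(1)}$ operations. If $\tilde y$ is a minimizer, a completion exists, and every completion is optimal.

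**Verification.** Check exactly that $f$ is integral and feasible and that $y$ certifies it for $c$. If either run of Theorem 2.1 fails, the time bound is exceeded, or this check fails, start a new trial.

A trial is unsuccessful with probability at most $3n^{-1/500}$. A number of trials depending only on $c_0$ therefore reduces the probability to $n^{-c_0}$. Output FAIL if all of them are unsuccessful.

**The answer.** Suppose the check passes. If no hub arc carries flow, return the restrictions of $f$ and $y$, with the removed arcs restored.

Otherwise some vertex sends flow to the hub, and some vertex receives flow from it. Let $S$ be the set of vertices reachable from the senders along residual arcs of the input graph. It contains no receiver. Indeed, a simple path from a sender to a receiver would close, through the hub, into a residual cycle of cost at most
$$(n-1)\|c\|_\infty-2(n\|c\|_\infty+1)<0.$$

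Every input arc leaving $S$ is at its upper bound, and every input arc entering $S$ is at its lower bound. Since $S$ also sends a positive amount to the hub, its total demand in the input is strictly less than
$$\sum_{e\text{ entering }S}\underline f_e-\sum_{e\text{ leaving }S}\overline f_e.$$
No flow within the input bounds has so small a net inflow into $S$. Return this violated cut. Verification and the search for $S$ take $O(m+n)$ operations. ∎

*Proof of Corollary 1.2.* Direct the edges from left to right, with bounds 0 and 2. Give left vertices demand $-1$ and right vertices demand $1$. The integral feasible flows are exactly the perfect matchings, and they saturate no arc.

By (1.1), the returned potential has $y_j-y_i\le c_{ij}$ on every edge, with equality on the matching. The values $-y_i$ on the left and $y_j$ on the right thus form an optimal integer dual. ∎

## References

[BK15] A. A. Benczúr and D. R. Karger. Randomized approximation schemes for cuts and flows in capacitated graphs. *SIAM Journal on Computing*, 44(2):290–319, 2015.

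[BS07] S. Baswana and S. Sen. A simple and linear time randomized algorithm for computing sparse spanners in weighted graphs. *Random Structures & Algorithms*, 30(4):532–563, 2007.

[CJJ+20] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In *NeurIPS*, 2020.

[CKL+22] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022. arXiv:2203.00671.

[Cla95] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

[DS08] S. I. Daitch and D. A. Spielman. Faster approximate lossy generalized flow via interior point algorithms. In *STOC*, 2008.

[Li26] J. Li. Balancing weights, directed sparsification, and augmenting paths. arXiv:2604.14633, 2026.

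[Nov62] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

[Ste26] Dense minimum-cost flow in $\ddot O(n^2\log n)$ word operations. Manuscript generated by A. Stepin, November 2, 2026.

[vdBCP+23] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *FOCS*, 2023. arXiv:2309.16629.

[vdBLL+21] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. In *STOC*, 2021.

[Wic26] A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.

## A Table of symbols

| Symbol | Meaning | Section |
|---|---|---|
| $K$ | Growth factor of weights and barrier slopes | 1.1 |
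| $R$, $L$, $M=RL$ | Order of the number of monitors; routes per monitor; bound on the number of arcs | 1.1 |
| $T$, $\theta$ | Guess steps per phase, and its reciprocal | 1.1 |
| $k$, $\eta$ | Sample size and accuracy | 1.1 |
| $\alpha$, $\beta$ | Contraction constant; descent budget constant | 1.1 |
| $F$, $y^*$, $N$ | Dual objective; fixed minimizer; number of phases | 2 |
| $\nu$, $\mu$ | Scale of a state; scale per arc | 3.2 |
| $\sigma_e$, $w_e$, $\rho_h$ | Radius; weight; monitor length | 3.2 |
| $G$, $A$, $P$, $Z$ | Errors of a state | 3.2 |
| $D_e$, $\ell_e$, $\tau_e$, $x_0$, $J$ | Shape of the barrier on an arc | 3.3, 4.1 |
| $\Phi$, $\Psi_0$, $\Psi$ | Smoothed objective; window model; sampled model | 4 |
| $\hat y$, $\hat\sigma$ | Comparison potential and radii | 4.1 |
| $g$, $\pi$, $\epsilon$, $z$ | Guess; multipliers; box radius; rounded $\theta(y-y^0)$ | 5.1 |
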